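# Fast Saturating Gates Escape Vanishing Gradients: An Exponential Separation and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a recurrent network starts with short memory, the gradient from an input $T$ steps in the past is exponentially small in $T$. We show that the gate function alone can decide whether this makes training exponentially slow. We train all parameters of a gated layer by gradient flow to recall one bit after $T$ noisy inputs, from an initialization that does not depend on $T$. Write the gate as $\sigma(\alpha(z))$, where $\sigma$ is the sigmoid. If $\int^\infty dz/\alpha'(z)$ diverges, learning takes time $e^{\Omega(T)}$ at every width and from every initialization. If it converges, learning takes time $o(T/\log T)$ from random weights of a sufficiently large constant scale. In particular, the sigmoid and refine gates need exponential time, whereas the fast gate $\sigma(\sinh z)$ needs time $\Theta(T/\log^3T)$. For a single unit we find the exact threshold on the initial scale. The separation persists for discrete gradient descent.

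## 1 Introduction

Gated recurrent neural networks (RNNs) retain information by holding a forget gate near 1 (Hochreiter and Schmidhuber 1997; Cho et al. 2014). That gate value must itself be learned. Until it is, the gradient that would reveal a distant dependency decays exponentially with the distance (Bengio, Simard, and Frasconi 1994). The usual remedies supply long memory at initialization or add training examples with short dependencies.

Ohno, Kanai, and Ida (2022) proposed changing the gate function instead. Their *fast gate* $\sigma(\sinh z)$ clearly speeds up training on long-memory benchmarks. Their theory concerns a one-parameter problem without inputs, where the gain over the sigmoid is a squared logarithm. It addresses saturation and leaves aside the initial plateau caused by recurrence, on which they observe every gate to be slow. Two questions remain. Can a gate function turn an intractable long-memory problem into a tractable one? If so, which gate functions can?

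We answer both for a gated layer whose embeddings, gates and readout are trained together. The mechanism comes from the irrelevant inputs that the one-parameter problem omits. Before the network can detect the dependency, it can lower its loss only by keeping these inputs out of its output. It can do so by shrinking its weights, or by *closing* its gates, that is, by moving them toward 1. The two processes compete. With a sigmoid gate the weights finish the job first, and the memory stays short. With a gate that saturates fast enough, the gates can win, and the memory grows until the dependency becomes visible.

The results are as follows.

- We define the *closing cost* of a gate. Learning a delay $T$ in subexponential time from a fixed initialization is possible **if and only if** this cost is finite.
- We determine the learning time up to constants for a family of gates that includes the fast gate. This separates the fast gate exponentially from the sigmoid and refine gates. To our knowledge, no superpolynomial separation between gate functions was known.
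- For one unit, we show that the closing cost gives the exact threshold on the initial weights. Above it, gradient descent with the fast gate learns in $O(T)$ steps, while the sigmoid needs $e^{\Omega(T)}$.

## 2 Preliminaries

### 2.1 Gates and Time Scales

We consider the update $h_t=f\odot h_{t-1}+(1-f)\odot\tilde h_t$, in which the input gate is tied to the forget gate $f$. This form appears in the GRU, in the minGRU (Feng et al. 2024), and in most LSTM experiments of Ohno et al.

A *gate function* is $\phi=\sigma\circ\alpha$, where $\sigma(z)=1/(1+e^{-z})$ and $\alpha$ is a bijection of $\mathbb R$ with a positive, locally Lipschitz derivative. We measure the memory of a unit with $f=\phi(z)$ by

$$\rho(z)=\frac{1+\phi(z)}{1-\phi(z)}=1+2e^{\alpha(z)}.$$

As $f\to1$, this is asymptotically twice the usual time scale $-1/\log f$ (Tallec and Ollivier 2018).

### 2.2 Speed of Saturation

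The growth of $\alpha$ determines how quickly $\phi$ approaches 1. The sigmoid has $\alpha(z)=z$, and the fast gate has $\alpha(z)=\sinh z$. Ohno et al. recommend gates for which $\alpha$ is odd, superlinear, and satisfies $\alpha'(0)=1$. We will see that this class contains both tractable and intractable gates.

## 3 Related Work

Li et al. (2021) proved that gradient flow on linear RNNs can have plateaus exponentially long in the memory of the target. Tong et al. (2026) derived an escape time exponential in the retrieval distance from reduced dynamics of a gated state space model. They concluded that initializing with weak decay is essential. Fan, Manolache, and van Gemert (2026) showed empirically that gated RNNs struggle when every training example needs long memory. Our lower bound agrees with these findings. Our upper bound shows that a different gate function can remove the obstruction.

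Chrono initialization (Tallec and Ollivier 2018) uses prior knowledge of $T$. The refine gate (Gu et al. 2020) adds a second gate to counter saturation. Wang and Li (2024) and Zucchet and Orvieto (2024) study how reparameterizing the recurrence affects stability and sensitivity. Livi (2026) attributes the emergence of long time scales to heavy-tailed training fluctuations, whereas our mechanism is deterministic. Vastola and Rajan (2026) analyze how the pressure to suppress noise shapes learning in linear RNNs. Their noise does not pass through a gate, and it drives the network toward small readouts or short time scales.

Deriving conserved quantities of gradient flow from symmetries is a standard technique (Du, Hu, and Lee 2018; Kunin et al. 2021). The link between tied gates and rescalings of time is due to Tallec and Ollivier (2018). We combine these two ideas, and add a monotonicity property that controls layers of any width.

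## 4 Analysis on Closing Cost and Learnability

We first state the learning problem and derive the closing cost. We then treat infinite and finite cost in turn. The proofs are in Appendix A.

### 4.1 Problem Setting

We use a version of the latch task of Bengio et al. (1994). A uniform bit $y\in\{\pm1\}$ is followed by $T$ independent distractors $x_t\sim\mathcal N(0,I_d)$. A layer of $n$ units computes

$$h_0=yc,\qquad h_t=f\odot h_{t-1}+(1-f)\odot\psi(Bx_t),\qquad \hat y=w^\top h_T. \tag{1}$$

Here $f_j=\phi(z_j)$, the matrix $B$ has rows $b_j$, and $\psi$ is the identity or $\tanh$. All parameters $\theta=(w,c,B,z)$ follow the gradient flow

$$\frac{d\theta}{d\tau}=-\nabla L(\theta),\qquad L=\tfrac12\,\mathbb E(\hat y-y)^2 .$$

The zero predictor has loss $1/2$. Fix $\varepsilon\in(0,1/2)$. The *learning time* $\tau_\varepsilon$ is the first time at which $L\le\varepsilon$.

**The gate, the dimensions and $\theta(0)$ are fixed as $T\to\infty$.** Constants may depend on them and on $\varepsilon$. Thus the initial gradient that involves the bit is exponentially small for every gate.

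One may also allow gates $f_t=\phi(z+W_fx_t+U_fh_{t-1})$. Flipping the signs of $y$ and all $x_t$ shows that $L$ is even in $(W_f,U_f)$. The trajectories studied here are therefore also those of this larger model started at $W_f=U_f=0$.

### 4.2 Closing Cost

For motivation, take one linear unit and ignore terms containing $f^T$. Then $2L=1+w^2|b|^2/\rho$. This is unchanged when $w$ is multiplied by $\lambda$ and $\rho$ by $\lambda^2$. Consequently, gradient flow conserves

$$\frac{w^2}{4}+\int^z\frac{\rho(\zeta)}{\rho'(\zeta)}\,d\zeta .$$

Every increase of the time scale uses up part of the readout weight, and the gate stops when none is left.

**Definition 4.1.** The *closing cost* of $\phi$ at $z$ is

$$\Gamma(z)=\int_z^\infty\frac{\rho(\zeta)}{\rho'(\zeta)}\,d\zeta=\int_z^\infty\frac{1+\frac12e^{-\alpha(\zeta)}}{\alpha'(\zeta)}\,d\zeta .$$

It is finite for all $z$ if $\int^\infty d\zeta/\alpha'(\zeta)<\infty$, and infinite for all $z$ otherwise.

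### 4.3 Exponential Plateau under Infinite Cost

The conservation law alone does not confine a wide layer, because one unit could lengthen its memory at the expense of another. A monotone variant of the law rules this out.

**Theorem 4.2.** *Suppose $\Gamma=\infty$. For every $n$, $d$ and $\theta(0)$, there is $\gamma>0$ such that for all large $T$,*

$$L(\theta(\tau))\ge\tfrac12-e^{-\gamma T}\qquad\text{for all }\tau\le e^{\gamma T}.$$

*For the sigmoid with all $z_j(0)=z_0$, we also have $z_j(\tau)\le z_0+2+|w(0)|^2/4$ on this interval, whatever the width.*

The proof covers more than model (1). It allows any i.i.d. distractors and any centered target that depends only on a distant cue. It also allows smooth trainable encoders of any depth for the cue and the distractors.

### 4.4 Efficient Learning under Finite Cost

Initialize $(w,B)=g(\bar w,\bar B)$ with a gain $g>0$. In $L^2(\mathcal N(0,I_d))$, define $\bar p_j(x)=\bar w_j\bar b_j^\top x$ if $\psi$ is the identity, and $\bar p_j(x)=\bar w_j\operatorname{sign}(\bar b_j^\top x)$ if $\psi=\tanh$. Call unit $j$ *aligned* if $w_j(0)c_j(0)\ge0$. Put

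$$R=\frac{8T}{\log T},\qquad J(R)=\int_0^{\rho^{-1}(R)}\frac{\rho(\zeta)^2}{\rho'(\zeta)}\,d\zeta .$$

**Theorem 4.3.** *Suppose $\Gamma<\infty$, and let $z(0)$ be arbitrary. Assume that no nonempty subfamily of $\bar p_1,\dots,\bar p_n$ sums to zero, and that one of the following holds:*

*(A) every unit is aligned;*

*(B) some aligned unit $i$ satisfies $\|\bar p_i\|^2>4\sum_{l\ne i}|\langle\bar p_i,\bar p_l\rangle|$.*

*Then there is $g_0$, independent of $T$, such that for every fixed $g\ge g_0$,*

$$\tau_\varepsilon=O\big(J(R)+T^{2/3}\big)=o(T/\log T).$$

**Random initialization.** Let $\bar w$ and $\bar B$ have independent standard Gaussian entries. The subfamily condition then holds almost surely, since for almost every $\bar B$ it excludes finitely many proper subspaces of vectors $\bar w$.

If $c(0)=0$ or $c(0)=\bar w$, then (A) holds for every $n$ and $d$. If $c(0)$ is an independent Gaussian vector, then (B) holds with probability tending to $1-2^{-n}$ as $d\to\infty$, because the $\bar p_j$ become nearly orthogonal. The gain $g_0$ can be taken locally constant in $(\bar w,\bar B)$. Hence one deterministic gain suffices, at an arbitrarily small loss of probability.

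Together, the two theorems classify all gate functions.

**Corollary 4.4.** *For every $n$ and $d$, the following are equivalent:*

1. *$\int^\infty dz/\alpha'(z)<\infty$;*
2. *some initialization gives $\tau_\varepsilon=o(T/\log T)$;*
3. *some initialization gives $\tau_\varepsilon=e^{o(T)}$.*

**Explicit learning times.** The bound in Theorem 4.3 is sharp for gates of regular growth.

**Proposition 4.5.** *Suppose $\alpha'(z)=\Theta(\alpha(z)^\beta)$ as $z\to\infty$. Then $\Gamma<\infty$ if and only if $\beta>1/2$. In that case, under the hypotheses of Theorem 4.3,*

$$\tau_\varepsilon=\Theta\big(T/(\log T)^{1+2\beta}\big).$$

**The threshold on the initial weights.** Some lower bound on the gain is necessary. For one linear unit we can locate it exactly.

**Theorem 4.6.** *Let $n=1$, let $\psi$ be the identity, and suppose $\Gamma<\infty$ and $w(0)c(0)\ge0$. Put*

$$\delta_0=\min\{w(0)^2,|b(0)|^2\}-4\Gamma(z(0)).$$

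*If $\delta_0>0$, the time bounds of Theorem 4.3 and Proposition 4.5 apply. If $\delta_0<0$, then $\tau_\varepsilon=e^{\Omega(T)}$.*

**Discrete steps.** A faster gate makes the loss sharper, so one might suspect that the separation is an effect of continuous time. It is not.

**Theorem 4.7.** *Let $\psi$ be the identity, and run gradient descent with step size $\eta=(\log T)^{-3}$.*

1. *With the sigmoid, reaching $L\le\varepsilon$ takes $e^{\Omega(T)}$ steps, for every width and initialization.*
2. *With the fast gate, in the setting of Theorem 4.6 with $\delta_0>0$, it takes $O(T)$ steps.*

## 5 Comparison of Gate Functions

Table 1 applies these results. The refine gate has two biases per unit, and Appendix A.6 reduces it to our setting.

| Gate | $\alpha(z)$ | Closing cost | Learning time |
|---|---|---|---|
| Softsign | $\operatorname{sign}(z)\log(1+\lvert z\rvert)$ | infinite | $e^{\Omega(T)}$ |
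| Sigmoid | $z$ | infinite | $e^{\Omega(T)}$ |
| Refine | see Appendix A.6 | infinite | $e^{\Omega(T)}$ |
| Quadratic | $z+z\lvert z\rvert$ | infinite | $e^{\Omega(T)}$ |
| Cubic | $z+z^3$ | finite | $\Theta(T/\log^{7/3}T)$ |
| Fast | $\sinh z$ | finite | $\Theta(T/\log^3T)$ |

*Table 1: The first four rows hold for every initialization. The last two hold under the hypotheses of Theorem 4.3.*

The quadratic gate meets all three recommendations of Ohno et al., yet it is exponentially slow. Among gates with $\alpha(z)=z^k$ for large $z$, tractability holds exactly when $k>2$.

The required weights can be modest. Take the customary initial gate value $f=\sigma(1)$. For the fast gate,

$$\Gamma(z(0))=\int_1^\infty\frac{1+\frac12e^{-\alpha}}{1+\alpha^2}\,d\alpha\le\frac\pi4+\frac1{4e}<1 .$$

So one linear unit started at $w=b=2$, $c=0$ learns in time $\Theta(T/\log^3T)$. With the same weights and the same initial gate value, the sigmoid needs time $e^{\Omega(T)}$.

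## 6 Conclusion

For the latch task, one integral of the gate function determines whether gradient flow can escape exponentially vanishing gradients. Distractors push tied gates toward long memory, and this push can last long enough exactly when the closing cost is finite.

The results are asymptotic in $T$. The sigmoid bound says nothing about initializations tuned to the delay, such as $|w(0)|^2\ge4\log T$. We have not quantified how $g_0$ depends on the width. We also do not treat recurrent weights inside $\psi$, nonzero $W_f$ and $U_f$, minibatch noise, or adaptive optimizers. In particular, the theorems do not directly cover the LSTM experiments of Ohno et al., and we report no experiments of our own.

## References

- Bengio, Y.; Simard, P.; Frasconi, P. 1994. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks* 5(2).
- Cho, K.; et al. 2014. Learning phrase representations using RNN encoder–decoder for statistical machine translation. *EMNLP*.
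- Du, S. S.; Hu, W.; Lee, J. D. 2018. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Fan, Z.; Manolache, A.-D.; van Gemert, J. 2026. The RNN homunculus: learning to gate long-term memory. arXiv:2610.14279.
- Feng, L.; et al. 2024. Were RNNs all we needed? arXiv:2410.01201.
- Gu, A.; et al. 2020. Improving the gating mechanism of recurrent neural networks. arXiv:1910.09890.
- Hochreiter, S.; Schmidhuber, J. 1997. Long short-term memory. *Neural Computation* 9(8).
- Kunin, D.; et al. 2021. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728.
- Li, Z.; Han, J.; E, W.; Li, Q. 2021. On the curse of memory in recurrent neural networks: approximation and optimization analysis. arXiv:2009.07799.
- Livi, L. 2026. Anti-collapse dynamics and the emergence of multi-time-scale learning in recurrent neural networks. arXiv:2606.29519.
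- Ohno, K.; Kanai, S.; Ida, Y. 2022. Fast saturating gate for learning long time scales with recurrent neural networks. arXiv:2210.01348.
- Tallec, C.; Ollivier, Y. 2018. Can recurrent neural networks warp time? arXiv:1804.11188.
- Tong, W. L.; et al. 2026. On the importance of gating: memorization vs. in-context learning in state space models. arXiv:2609.16540.
- Vastola, J. J.; Rajan, K. 2026. A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.
- Wang, S.; Li, Q. 2024. StableSSM: alleviating the curse of memory in state-space models through stable reparameterization. *ICML*.
- Zucchet, N.; Orvieto, A. 2024. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. arXiv:2405.21064.

## A Details on Theoretical Results

The letters $C$ and $\gamma$ denote positive constants independent of $T$, which may change from line to line. We always take $T$ large. A dot denotes $d/d\tau$. The initial loss $L_0$ is bounded in $T$, and $\dot L=-|\nabla L|^2$ gives

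$$\int_0^\tau|\nabla L|^2\le L_0,\qquad|\theta(\tau)-\theta(0)|\le\sqrt{L_0\tau}. \tag{2}$$

In particular, the flow exists for all time.

### A.1 Structure of the Loss

Write $\rho_j=\rho(z_j)$, $\rho_{\min}=\min_j\rho_j$ and $\partial_j=\partial/\partial\rho_j$. Then $\dot z_j=-\rho'(z_j)\,\partial_jL$. Put

$$s_j=f_j^T,\qquad S=\sum_jw_jc_js_j,\qquad p_j=w_j\psi(b_j^\top x)\in L^2,\qquad P=\sum_j\|p_j\| .$$

The $p_j$ have mean zero, so unrolling (1) gives

$$2L=(1-S)^2+V_T,\qquad V_T=\sum_{k=0}^{T-1}\Big\|\sum_j(1-f_j)f_j^kp_j\Big\|^2 .$$

Since $f_j=(\rho_j-1)/(\rho_j+1)$, we have $(1-f_j)(1-f_l)/(1-f_jf_l)=2/(\rho_j+\rho_l)$. Hence $V_T=V-\Delta$, where

$$V=\sum_{j,l}\frac{2\langle p_j,p_l\rangle}{\rho_j+\rho_l},\qquad\Delta=\sum_{j,l}\frac{2\langle p_j,p_l\rangle s_js_l}{\rho_j+\rho_l}\ge0 .$$

Define

$$\kappa_j=\rho_j\partial_j\log s_j=\frac{2T\rho_j}{\rho_j^2-1},\qquad A_j=(1-S)w_jc_js_j .$$

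Then

$$\dot c_j=(1-S)w_js_j,\qquad\frac{d}{d\tau}\frac{c_j^2}{2}=A_j,\qquad\partial_jL=-\frac{\kappa_jA_j}{\rho_j}+\frac{\partial_jV-\partial_j\Delta}{2}. \tag{3}$$

**Lemma A.1.**

*(a) We have $\sum_j\rho_j\partial_jV=-V$, $\;V\le P^2/\rho_{\min}$ and $|\partial_jV|\le4P^2/\rho_j^2$. The quantity $Y=-\sum_j\partial_jV$ is nonnegative, and $4P^2Y\ge V^2$.*

*(b) The function $N(p)=\inf_{\rho\in(0,\infty)^n}(\rho_{\min}V)^{1/2}$ is continuous and positively homogeneous. It is positive if no nonempty subfamily of the $p_j$ sums to zero.*

*(c) With $q=T/\rho_j$, we have $e^{-\kappa_j}\le s_j\le e^{-q}$ and $\kappa_js_j\le6qe^{-q}$. Moreover, $|\partial_j\Delta|\le CP^2\min(\rho_j^{-2},T^{-2})$, and so $\rho_j|\partial_j\Delta|\le CP^2/T$.*

*Proof.* (a) The first identity holds because $V$ is homogeneous of degree $-1$ in $\rho$. The two bounds hold term by term. Let $H(\zeta)=\sum_jp_je^{-\rho_j\zeta}$. Then

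$$V=2\int_0^\infty\|H\|^2d\zeta,\qquad Y=4\int_0^\infty\zeta\|H\|^2d\zeta .$$

As $\|H\|\le P$, splitting the first integral at $\zeta_0$ gives $V\le2P^2\zeta_0+Y/(2\zeta_0)$. If $V>0$, take $\zeta_0=V/(4P^2)$.

(b) For each $\rho$, the map $p\mapsto(\rho_{\min}V)^{1/2}$ is a seminorm bounded by $P$. So $N$ is Lipschitz and homogeneous.

Suppose $N(p)=0$. By homogeneity in $\rho$, there is a sequence with $\rho_{\min}=1$ and $V\to0$. Pass to a subsequence on which $\rho_j\to\rho_j^*\in[1,\infty]$. By Fatou's lemma, $\sum_{\rho_j^*<\infty}p_je^{-\rho_j^*\zeta}$ vanishes for almost every $\zeta>0$. Distinct exponentials are linearly independent, so the nonempty sum $\sum_{\rho_j^*=1}p_j$ is zero.

(c) We have $\kappa_j=T\sinh(-\log f_j)\ge-\log s_j$. Also $f_j\le e^{-1/\rho_j}$, which gives $s_j\le e^{-q}$ and

$$\kappa_js_j=\frac{2T\rho_jf_j^{T-1}}{(\rho_j+1)^2}\le2e\,qe^{-q}.$$

Differentiating $\Delta$ gives $|\partial_j\Delta|\le4P^2(1+\kappa_j)s_j/\rho_j^2\le4P^2(1+6q)e^{-q}/\rho_j^2$. Both $(1+6q)e^{-q}$ and $q^2(1+6q)e^{-q}$ are bounded. ∎

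### A.2 Proof of Theorem 4.2

We prove the theorem for a more general model. Let $\xi$ be a random cue, and let $y=y(\xi)$ have mean 0 and variance 1. Let the $x_t$ be i.i.d. and independent of $\xi$. Replace $yc$ by $u(\xi;\vartheta)$ and $\psi(Bx_t)$ by $v(x_t;\vartheta)$, and train $\theta=(w,\vartheta,z)$. Assume that $u$ and $v$ are $C^2$ maps of $\vartheta$ into $L^2$ whose norms grow at most polynomially in $|\vartheta|$.

Put $\mu=\mathbb Ev$, $\;p_j=w_j(v_j-\mu_j)$ and $Z=\sum_jw_js_j(u_j-\mu_j)$. Unrolling the recurrence gives

$$2L=1+(w^\top\mu)^2+V+D,\qquad D=\mathbb E\big[Z^2+2Z(w^\top\mu-y)\big]-\Delta .$$

**A monotone quantity.** Fix $z_0\in\mathbb R$, let $a=\rho(z_0)$, and define

$$\Psi(z)=\int_{z_0}^z\frac{\rho(\zeta)-a}{\rho'(\zeta)}\,d\zeta,\qquad Q=\frac{|w|^2}4+\sum_j\Psi(z_j).$$

The integrand has the sign of $\zeta-z_0$, so $\Psi\ge0$ on all of $\mathbb R$. Since $\Gamma=\infty$, we have $\Psi(z)\to\infty$ as $z\to\infty$.

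Along the flow, $\dot Q=-XL$, where

$$X=\tfrac12w^\top\nabla_w+\sum_j(\rho_j-a)\partial_j .$$

Now $V$ is quadratic in $w$, so Lemma A.1(a) gives $XV=V-V+aY\ge0$. Also $X(w^\top\mu)^2=(w^\top\mu)^2\ge0$. Therefore $\dot Q\le|XD|/2$.

**The remainder.** As long as $Q\le Q(0)+1$, we have $\max_jf_j\le F$ for a constant $F<1$. Each term of $D$ is a product of entries of $w$, moments of $u,v,y$, at least one $s_j$, and possibly $1/(\rho_j+\rho_l)$. Furthermore,

$$|Xs_j|\le(1+a)TF^{T-1},\qquad|X(\rho_j+\rho_l)^{-1}|\le1+a .$$

By (2) and polynomial growth,

$$|D|+|XD|\le C(1+\tau)^CTF^{T-1}. \tag{4}$$

For small $\gamma$, the right side is at most $e^{-2\gamma T}$ on $[0,e^{\gamma T}]$. So $Q$ cannot reach $Q(0)+1$ on this interval, and $2L\ge1+D$ gives the claim.

For the sigmoid, $\Psi(z)=z-z_0-1+e^{z_0-z}$. If all $z_j(0)=z_0$, then $Q(0)=|w(0)|^2/4$, and $\Psi(z_j)\le Q(0)+1$ gives the stated bound. ∎

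### A.3 Proof of Theorem 4.3

We return to model (1). The next lemma shows that learning succeeds unless the weights move far. We then show that they do not.

**Lemma A.2.** *Suppose $\Gamma<\infty$. Let $\mathcal U$ be a fixed compact set of weights $(w,B)$ with the initial weights in its interior. Suppose that $|w_j|\ge\omega>0$ for all $j$ and $N(p)>0$ on $\mathcal U$. Assume that either (A) all units are aligned, or (B) some aligned unit $i$ satisfies $\|p_i\|^2>4\sum_{l\ne i}|\langle p_i,p_l\rangle|$ on $\mathcal U$.*

*Let $\tau_*$ be the first time at which $S=1-\varepsilon$ or $(w,B)\in\partial\mathcal U$. Let $M=1+\sum_j\Gamma(z_j(0))$. Then for large $T$:*

1. *$\tau_*=O(J(R)+T^{2/3})=o(T/\log T)$;*
2. *$\int_0^{\tau_*}V\le2M$, and $\int_0^{\tau_*}|A_j|\le M+e^2/\omega^2$ for all $j$;*
3. *if $S(\tau_*)=1-\varepsilon$, then $L(\theta(\tau_*))\le\varepsilon$.*

*Proof.* Since $S(0)\to0$, we have $\varepsilon\le1-S\le\sqrt{2L_0}$ up to time $\tau_*$. Each $w_j$ keeps its sign. By (3), aligned units therefore keep $w_jc_j\ge0$ and $A_j\ge0$. By compactness, $P\le C$ and $N\ge\gamma$.

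**Step 1: some time scale reaches $R$.** We construct $\bar z(\tau)\le\max_jz_j(\tau)$ such that

$$\frac{\dot{\bar z}}{\rho'(\bar z)}\ge\frac{\gamma}{\rho(\bar z)^2}-\frac C{T^2}. \tag{5}$$

In case (B), take $\bar z=z_i$. Then

$$-\partial_iV=\sum_l\frac{4\langle p_i,p_l\rangle}{(\rho_i+\rho_l)^2}\ge\frac{\|p_i\|^2-4\sum_{l\ne i}|\langle p_i,p_l\rangle|}{\rho_i^2},$$

and (5) follows from (3) and Lemma A.1(c).

In case (A), let $\chi(z)=\int_z^\infty d\zeta/\rho'(\zeta)$. This function is strictly decreasing and at most $\Gamma(z)$. Define $\bar z$ by $n\chi(\bar z)=\sum_j\chi(z_j)$, so that $\min_jz_j\le\bar z\le\max_jz_j$. By (3) and Lemma A.1,

$$\frac{n\dot{\bar z}}{\rho'(\bar z)}=-\sum_j\partial_jL\ge\frac Y2-\frac C{T^2}\ge\frac{N^4}{8P^2\rho_{\min}^2}-\frac C{T^2}.$$

This implies (5), because $\rho_{\min}\le\rho(\bar z)$.

Since $R=o(T)$, (5) gives $\dot{\bar z}\ge\gamma\rho'(\bar z)/\rho(\bar z)^2$ whenever $\rho(\bar z)\le R$. Hence $\rho(\bar z)\ge R$ from a time $O(1+J(R))$ until $\tau_*$.

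At each such time some unit has $\rho_j\ge R$. For that unit $\kappa_j\le\frac13\log T$, so $s_j\ge T^{-1/3}$ and $|\nabla L|\ge|\dot c_j|\ge\varepsilon\omega T^{-1/3}$. By (2), this lasts for time $O(T^{2/3})$. Finally,

$$\frac{J(R)}R=\int_0^\infty\frac\rho R\,\mathbf 1\{\rho\le R\}\,\frac\rho{\rho'}\,d\zeta\to0$$

by dominated convergence. This proves claim 1.

**Step 2: units that are not aligned contribute little.** Let $j$ be such a unit. While $|c_j|\ge|c_j(0)|/2$, the quantity $|c_j|$ decreases. Using $\kappa_j\ge2T/\rho_j$ in (3), we get

$$\partial_jL\ge\frac{\varepsilon\omega|c_j(0)|\,Ts_j-C}{\rho_j^2}.$$

So $s_j$ decreases whenever it exceeds a constant multiple of $1/T$. As $s_j(0)$ is exponentially small, $s_j=O(1/T)$. Then $\dot c_j=O(1/T)$, and by claim 1 the condition on $c_j$ persists until $\tau_*$.

Next, $\kappa_js_j=O(\log T/T)$. If $\rho_j\le T/\log T$, this follows from Lemma A.1(c). Otherwise it follows from $\kappa_j=O(\log T)$. By claim 1,

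$$\int_0^{\tau_*}(1+\kappa_j)|A_j|=o(1).$$

The contribution of unit $j$ to $S$ is also $o(1)$.

**Step 3: the closing cost bounds the total variance.** Let $G=\sum_j\Gamma(z_j)$. By (3) and Lemma A.1,

$$\dot G=\sum_j\rho_j\partial_jL=-\sum_j\kappa_jA_j-\frac V2+O(1/T).$$

By Steps 1 and 2, uniformly for $0\le\tau'\le\tau_*$,

$$G(\tau_*)+\int_{\tau'}^{\tau_*}\Big(\frac V2+\sum_{j\text{ aligned}}\kappa_jA_j\Big)\le G(\tau')+o(1). \tag{6}$$

Taking $\tau'=0$ gives $\int_0^{\tau_*}V\le2M$.

For an aligned unit, consider the last time in $[0,\tau_*]$ at which $\kappa_j\le1$. At that time $s_j\ge1/e$ and $w_jc_js_j\le S+o(1)\le1$. Hence $c_j^2\le e^2/\omega^2$, which by (3) bounds the integral of $A_j$ up to that time. Afterwards, or throughout if there is no such time, $A_j\le\kappa_jA_j$, and (6) bounds the integral by $M$. Together with Step 2, this proves claim 2.

**Step 4: the final loss is small.** Suppose $S(\tau_*)=1-\varepsilon$, and fix a large $K$. By (2), the parameters are bounded on $[0,K]$ uniformly in $T$. So $S\to0$ uniformly there, and $\tau_*>K$ for large $T$.

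By claim 2, some $\tau'\le K$ has $V\le2M/K$. At that time $\rho_{\min}\ge N^2K/(2M)\ge\gamma K$. Now (6) gives

$$G(\tau_*)\le n\Gamma(\rho^{-1}(\gamma K))+o(1).$$

Since $K$ is arbitrary, $G(\tau_*)\to0$. Hence $\rho_{\min}(\tau_*)\to\infty$ and $V(\tau_*)\to0$. So $L\le\varepsilon^2/2+o(1)\le\varepsilon$. ∎

*Proof of Theorem 4.3.* Let $\Lambda=g$ if $\psi$ is the identity, and $\Lambda=1$ if $\psi=\tanh$. For weights $g(w',B')$, we have $p_j/(g\Lambda)\to\bar p_j$ in $L^2$ as $g\to\infty$ and $(w',B')\to(\bar w,\bar B)$. The hypothesis gives $\bar w_j\ne0$ and, by Lemma A.1(b), $N(\bar p)>0$.

We can therefore choose a closed ball $\mathcal B$ around $(\bar w,\bar B)$ and $\nu>0$ with the following property. For all large $g$, the set $\mathcal U=g\mathcal B$ satisfies the hypotheses of Lemma A.2, with $\omega=\nu g$ and $N\ge\nu g\Lambda$.

It remains to show that the weights do not reach $\partial\mathcal U$. They obey

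$$\dot w_j=\frac{A_j}{w_j}-\langle\psi(b_j^\top x),r_j\rangle,\qquad\dot b_j=-w_j\,\mathbb E\big[\psi'(b_j^\top x)\,r_j(x)\,x\big],$$

where $r_j=\sum_{k<T}(1-f_j)f_j^k\sum_l(1-f_l)f_l^kp_l$. By Cauchy–Schwarz and $V\ge N^2/\rho_j$,

$$\|r_j\|\le(V/\rho_j)^{1/2}\le V/N,\qquad\text{so}\qquad\int_0^{\tau_*}\|r_j\|\le\frac{2M}{\nu g\Lambda}.$$

On $\mathcal U$ we have $|w_j|\le C_1g$ and $\|\psi(b_j^\top x)\|\le C_1\Lambda$, with $C_1$ independent of $g$. Also $|\psi'|\le1$. Therefore

$$\int_0^{\tau_*}|\dot w_j|\le\frac{M+e^2/(\nu g)^2+2C_1M}{\nu g},\qquad\int_0^{\tau_*}|\dot b_j|\le\frac{2C_1M}{\nu\Lambda}.$$

These bounds stay bounded as $g\to\infty$, while the radius of $\mathcal U$ is proportional to $g$. So for $g\ge g_0$ the weights stay in the interior, and Lemma A.2 completes the proof. One $g_0$ serves every starting direction in the concentric ball of half the radius. ∎

### A.4 Proof of Proposition 4.5

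Changing variables gives $\int dz/\alpha'=\int d\alpha/\alpha'^2$, which converges at infinity exactly when $\beta>1/2$. Assume this, and let $m=\rho'/\rho$. Then $m=\Theta((\log\rho)^\beta)$ as $z\to\infty$, so

$$J(R)=\int_{\rho(0)}^R\frac{d\rho}{m^2}=\Theta\big(R/(\log R)^{2\beta}\big).$$

This gives the upper bound.

The lower bound holds for every initialization. Let $R'=T/(4\log T)$, and consider times $\tau\le T$ before any $\rho_j$ reaches $R'$. Then $s_j\le T^{-4}$, and

$$\frac d{d\tau}(|w|^2+|c|^2)=4(1-S)S-2V_T\le2T^{-4}(|w|^2+|c|^2).$$

So $w$ and $c$ are bounded. The quantity $P$ is bounded too: $\tanh$ is bounded, and for the identity $\frac d{d\tau}|B|^2=-2V_T\le0$. It follows that $S=o(1)$, so $L>\varepsilon$.

By (3) and Lemma A.1, $|\partial_jL|\le C/\rho_j^2$. Thus, whenever $z_j\ge z_j(0)$,

$$\dot\rho_j=-\rho'(z_j)^2\,\partial_jL\le Cm(z_j)^2\le C(\log T)^{2\beta}.$$

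Hence $\tau_\varepsilon=\Omega(R'/(\log T)^{2\beta})$. ∎

### A.5 Proofs of Theorems 4.6 and 4.7

*Proof of Theorem 4.6.* Here $V_T=w^2|b|^2(1-s^2)/\rho$ and $N=|w||b|$.

Suppose $\delta_0>0$. Apply Lemma A.2 with $\omega=\sqrt{\delta_0}/2$ and $\mathcal U=\{\omega\le|w|,|b|\le K\}$. Since $s$ increases with $\rho$, we have $\rho\,\partial_\rho V_T\le-V_T$. So up to time $\tau_*$,

$$\frac{d}{d\tau}w^2=2A-2V_T,\qquad\frac d{d\tau}|b|^2=-2V_T,\qquad4\frac d{d\tau}\Gamma(z)\le-4\kappa A-2V_T. \tag{7}$$

As $A\ge0$, both $w^2-4\Gamma(z)$ and $|b|^2-4\Gamma(z)$ are nondecreasing. Hence $w^2,|b|^2\ge\delta_0>\omega^2$. Also $|b|\le|b(0)|$ and $w^2\le w(0)^2+2M+2e^2/\omega^2$. These bounds do not depend on $K$. For large $K$ the weights therefore never reach $\partial\mathcal U$, and Lemma A.2 gives the upper bound. The lower bound of Appendix A.4 applies unchanged.

Suppose $\delta_0<0$, say $w(0)^2<4\Gamma(z(0))$. Let $Q=w^2/4-\Gamma(z)$, so that $Q(0)<0$. Then $\dot Q=-XL$ with $X=\frac12w\,\partial_w+\rho\,\partial_\rho$, and $XV=0$.

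While $Q\le Q(0)/2$, we have $\Gamma(z)\ge|Q(0)|/2$, so $f\le F$ for a constant $F<1$. Estimate (4) applies. As in Appendix A.2, both $Q\le Q(0)/2$ and $L\ge\frac12-e^{-\gamma T}$ persist until time $e^{\gamma T}$. If instead $|b(0)|^2<4\Gamma(z(0))$, use $b$ in place of $w$. ∎

*Proof of Theorem 4.7.* If $\eta\|\nabla^2L\|\le1$ along the steps taken, the descent lemma gives $\sum_k\eta|\nabla L(\theta_k)|^2\le2L_0$. For any function $\Phi$ whose Hessian is bounded along these steps, Taylor's theorem then gives

$$\Phi(\theta_k)-\Phi(\theta_0)=-\eta\sum_{i<k}\nabla\Phi(\theta_i)^\top\nabla L(\theta_i)+O(\eta), \tag{8}$$

uniformly in $k$.

**The sigmoid gate case.** Take $Q$ from Appendix A.2. Stop at the first iterate that violates one of

$$Q\le Q(\theta_0)+1,\qquad|B|^2\le|B_0|^2+1,\qquad|c-c_0|\le1 .$$

These conditions define a compact set, because $\Psi\to\infty$ at both ends. Near this set, $\nabla L$ and $\nabla^2L$ are bounded uniformly in $T$, and $\max_jf_j\le F<1$.

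By (8) and Appendix A.2, $Q$ increases by at most $O(\eta+kTF^{T-1})$ in $k$ steps. Since $\langle B,\nabla_BL\rangle=V_T\ge0$, the quantity $|B|^2$ increases by at most $O(\eta)$. The vector $c$ moves by $O(kF^T)$. So we do not stop within $e^{\gamma T}$ steps, and $L\ge\frac12-o(1)$ throughout.

**The fast gate case.** We first bound derivatives on $z\ge z(0)$. We have $\alpha',|\alpha''|\le1+|\alpha|$. With $q=T(1-\phi(z))$, the function $s=\phi(z)^T$ satisfies

$$s'=qs\alpha',\qquad|s''|\le(q^2+2q)\,s\,(1+|\alpha|)^2 .$$

If $\alpha\le2\log T$, use $s\le e^{-q}$. Otherwise use $q\le Te^{-\alpha}\le e^{-\alpha/2}$. In both cases $s'=O(\log T)$ and $s''=O(\log^2T)$. The first two derivatives of $1/\rho$ and of $\Gamma$ are bounded.

For bounded weights, then, $\nabla L$ and $\nabla S$ are $O(\log T)$, and $\nabla^2L=O(\log^2T)$. Each step changes $\theta$ and $S$ by $o(1)$. Moreover, (8) applies to $w^2$, $|b|^2$, $c^2$ and $\Gamma(z)$.

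Let $\omega=\sqrt{\delta_0}/2$. Let $k_*$ be the first iterate that has $S\ge1-\varepsilon$ or leaves the region $\{\omega\le|w|,|b|\le K,\ |c|\le K\}$. Before $k_*$, we have $wc\ge0$, so $z$ increases and $\kappa$ decreases. By (3), (7) and (8), the following hold up to and including $k_*$:

- $w^2,|b|^2\ge\delta_0-o(1)$.
- $|b|^2$ and $w^2-c^2$ exceed their initial values by at most $o(1)$.
- Over the initial stretch with $\kappa>1$, the quantity $c^2$ grows by at most $2\Gamma(z(0))+o(1)$. At later iterates before $k_*$, we have $s\ge1/e$ and $S<1$, so $|c|\le e/\omega$. The last step adds $o(1)$.

For a large constant $K$, the iterates therefore stay in the region.

We now count steps. While $\rho\le R$, (3) and Lemma A.1(c) give $z_{k+1}-z_k\ge\gamma\eta\rho'/\rho^2$. The function $\rho$ is convex, since $\rho''=2e^\alpha(1+\alpha+\alpha^2)>0$. Hence

$$\rho(z_{k+1})-\rho(z_k)\ge\gamma\eta(\rho'/\rho)^2\ge\gamma\eta\log^2(2\rho(z_k)).$$

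So $\rho$ spends $O(\sqrt R/\eta)$ steps below $\sqrt R$, and $O(R/(\eta\log^2T))=O(T)$ further steps below $R$. After that, $|\nabla L|\ge\varepsilon\omega T^{-1/3}$, which can last for only $O(T^{2/3}/\eta)$ steps. Thus $k_*=O(T)$.

At $k_*$ we have $S=1-\varepsilon+o(1)$. Then $s\ge(1-\varepsilon)/K^2$, which forces $\rho=\Omega(T)$ and $V=o(1)$. So $L\le\varepsilon^2/2+o(1)\le\varepsilon$. ∎

### A.6 The Refine Gate

With $f=\sigma(z)$ and $r=\sigma(\tilde z)$, the refine gate takes the value $2rf+(1-2r)f^2$. Its logit is

$$\ell(z,\tilde z)=z+\log\frac{e^z+2r}{1+2(1-r)e^z}.$$

Differentiating and using $4r(1-r)\le1$ gives $1\le\partial_z\ell\le2$ and $0\le\partial_{\tilde z}\ell\le1$.

The loss depends on a unit's two biases only through $\ell$. Under gradient flow, the pair therefore stays on the gradient line of $\ell$ through its initial point. Parameterize this line by arc length. The dynamics become those of a one-parameter gate with $\alpha'=|\nabla\ell|\in[1,\sqrt5]$, whose closing cost is infinite.

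The proof in Appendix A.2 allows a different gate for each unit: use a common $a>1$, and start the integral defining each unit's $\Psi$ where its $\rho$ equals $a$. Theorem 4.2 thus holds for the refine gate. ∎
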